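# The worst-case bit rate of decentralised possibilistic track confirmation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralised possibilistic inference is known to recover the centralised posterior when nodes exchange real numbers and iterate to convergence. We determine the price of this property in bits. We consider the linear-Gaussian possibilistic Bernoulli filter with bounded scans, in the regime where several simultaneous detections are needed to favour the presence of a target. Under mild non-degeneracy conditions, reproducing its confirmation decision at time $K$ requires $\Theta(\log K)$ bits per time step in the worst case over observations. The lower bound covers all randomised, interactive algorithms, even those that only have to separate firmly confirmed tracks from firmly rejected ones. In contrast, under conditions that cover the nearly-constant velocity model with full-rank process noise, a constant bit rate reproduces the probabilistic Bernoulli filter to any fixed accuracy at all times. The lower bound rests on a multi-scale strengthening of the Gap-Hamming theorem, which is proved in full.

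**Keywords:** Target tracking, possibility theory, decentralised fusion, communication complexity

## 1. Introduction

A sensor network without a fusion centre is naturally judged by how closely it reproduces the centralised posterior. Houssineau, Cai, Uney and Delande [1] showed that possibility theory gives an exact answer. If the prior and the Markov transition are split into suitable powers, then repeated fusion between neighbours converges to the centralised result. They applied this rule to the possibilistic Bernoulli filter [2], and it has since been extended to several targets [3].

That guarantee involves real-valued messages and unboundedly many iterations. The simulations in [1], over 25 time steps, suggest that a few iterations and a pruned mixture are enough. We ask whether this can be turned into a guarantee: can *any* algorithm follow the centralised possibilistic filter indefinitely over links of fixed capacity? We show that it cannot, in a setting where the probabilistic Bernoulli filter [4] can be followed.

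Related results concern probabilistic filters. For finite hidden Markov models, Kalogerias and Petropulu [5] give a number of consensus iterations that suffices over a finite horizon. Kayaalp et al. [6] bound the long-run disagreement of geometric averaging under ergodic dynamics. Both analyse specific algorithms with real-valued messages. We are not aware of an earlier communication lower bound for possibilistic filtering.

The closest results in communication complexity are those on the Gap-Hamming problem. Estimating the inner product of two sign vectors of length $N$ to within $\sqrt N$ requires $\Omega(N)$ bits [7, 8, 9, 10]. Applied to tracking, this gives only a constant number of bits per time step. Lower bounds for a single point and a single line are given in [11, 12], and Sawettamalya and Yu [13] prove composition lemmas for the gap majority of Boolean functions. We need a statement about many real-valued residuals that are promised to be small, and we prove it directly.

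Our contributions are as follows.

1. Summing $N$ point–line residuals, each promised to be at most $\sigma$, to within a small multiple of $\sigma\sqrt N$ requires $\Omega(N\log(1/\sigma))$ bits (Theorem 1).
2. For linear-Gaussian models satisfying Assumptions A1 and A2 below, possibilistic track confirmation at time $K$ requires $\Omega(\log K)$ bits per time step across every cut of the network, in the worst case over observations (Theorem 2). This order is attained (Proposition 1).
3. Under Assumption A3, the probabilistic Bernoulli filter needs only a constant rate (Theorem 3). The three assumptions can hold together, so the two filters are separated on the same tracking problem.

Section 2 reviews the filter and defines the cost of an algorithm. Section 3 states the communication bound, which Section 4 applies to track confirmation. Section 5 treats the probabilistic filter and Section 6 concludes. The proofs are in Appendix A.

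## 2. Review of the possibilistic Bernoulli filter

### 2.1. Model and posterior

The state $X_k$ at time $k$ is either $\emptyset$ or $\{x\}$ with $x\in\mathbb R^d$, and $X_0=\emptyset$. Its evolution is described by the possibility functions (p.f.s)
$$
g(\emptyset\mid\emptyset)=1,\quad g(\{x\}\mid\emptyset)=\tau_{01}f_{\rm b}(x),\quad g(\emptyset\mid\{x\})=\tau_{10},\quad g(\{x\}\mid\{x'\})=e^{-q(x-Gx')}.
$$
Here $f_{\rm b}\le1$ is the birth p.f., and
$$
q(v)=\sup_\lambda\big(\lambda^\top v-\tfrac12\lambda^\top Q\lambda\big)
$$
for a positive semi-definite matrix $Q$. When $Q$ is invertible, $q(v)=\frac12v^\top Q^{-1}v$.

Each of $n$ sensors receives a *scan* $Y_k^{(i)}$ at time $k$. A scan consists of at most $M$ points of a bounded convex region $\mathcal Y\subset\mathbb R^{d'}$, where $M\geq1$ is fixed. The observation matrix is $H$, and coordinates are chosen so that the observation noise has identity covariance.

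The possibilities of detection and of non-detection are constants $\alpha_{\rm d}$ and $\beta_{\rm d}$. False alarms are Poisson with constant intensity $\lambda_{\rm fa}$. After division by the density of the false alarms, the likelihood of [1] is $L_k(\emptyset)=1$ and
$$
L_k(\{x\})=\prod_{i=1}^n\max\Big\{\beta_{\rm d},\ \max_{y\in Y^{(i)}_k}c\,e^{-|y-Hx|^2/2}\Big\},\qquad c=\frac{\alpha_{\rm d}}{(2\pi)^{d'/2}\lambda_{\rm fa}}.
$$

Unrolling the recursion of the filter gives the centralised posterior p.f.
$$
F_K(X)\ \propto\ \sup_{X_1,\dots,X_K:\ X_K=X}\ \prod_{k=1}^Kg(X_k\mid X_{k-1})L_k(X_k).\tag{1}
$$
We call the product in (1) the *weight* of the path. The possibilities of presence and of absence are $\alpha_K=\sup_xF_K(\{x\})$ and $\beta_K=F_K(\emptyset)$, with $\max\{\alpha_K,\beta_K\}=1$. A track is confirmed when $\beta_K$ is small. The threshold in [1] is $0.05$.

### 2.2. Decentralised algorithms and their cost

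The sensors are the nodes of a connected graph. A *cut* divides them into two non-empty groups. The *cost* of an algorithm across a cut is the largest number of bits that the groups exchange up to time $K$, over all sequences of scans and all random choices. Bits are counted as in the standard two-party model [14], so the timing of messages carries no free information.

The lower bound places no other restriction on the algorithm. Nodes may share randomness, use unlimited memory and computation, interact in any number of rounds, and know all their own scans in advance.

## 3. Summing small residuals

Two parties, Alice and Bob, hold pairs $(u_t,a_t)$ and $(u'_t,a'_t)$ respectively, in $[-2,2]^2$, for $t=1,\dots,N$. Define the residuals
$$
z_t=u_tu'_t+a_t+a'_t .
$$
Thus $z_t$ is the signed vertical distance from one of Alice's points to one of Bob's lines.

**Theorem 1.** *There are absolute constants $\eta,c_1,\sigma_0,N_0>0$ such that the following holds for $N\ge N_0$ and $0<\sigma\le\sigma_0$. Suppose that a randomised protocol finds the sign of $\sum_tz_t$ with probability at least $3/5$ on every input satisfying*
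$$
\max_t|z_t|\le\sigma\qquad\text{and}\qquad\Big|\sum_tz_t\Big|\ge\eta\sigma\sqrt N .
$$
*Then its worst-case communication is at least $c_1N\log_2(1/\sigma)$ bits.*

The order is optimal, since Alice can send her inputs to precision $\eta\sigma/(10\sqrt N)$ when $\sigma\le N^{-1/2}$, which is the order of $\sigma$ used below.

The difficulty lies in the promise $|z_t|\le\sigma$. It correlates the inputs strongly, and the parties might exploit it to avoid sending most of their digits. The proof hides a Gap-Hamming instance at a random digit of each $u_t$. Noise then makes the position of that digit invisible in most coordinates.

Revealing the digits above a random position is a familiar device from augmented indexing [15]. Conditioning on a variable that makes the inputs independent comes from [16]. Our last step, which compares two covariance matrices, is in the spirit of [8].

## 4. Decentralised possibilistic track confirmation

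We use the following conditions.

- **A1** It holds that $HQH^\top\ne0$, that $f_{\rm b}(0)=1$, and that $\tau_{01},\tau_{10},\beta_{\rm d}\in(0,1)$.
- **A2** There is an $m\in\{2,\dots,n\}$ such that
$$
c^{m-1}\beta_{\rm d}^{\,n-m+1}<1<c^m\beta_{\rm d}^{\,n-m}.
$$
Moreover, with $s_0^2=\ln(c^m\beta_{\rm d}^{\,n-m})$, the closed ball of radius $s_0$ about the origin lies in the interior of $\mathcal Y$.

Assumption A1 says that the process noise affects the observations and that a target can be born at the origin. Assumption A2 says that it takes $m\geq2$ simultaneous detections for a time step to favour presence, so no sensor can establish a track alone.

**Theorem 2.** *Suppose that A1 and A2 hold, and fix $\alpha^*\in(\tau_{01},1)$ and $\beta^*\in(\tau_{10},1)$. Consider an algorithm in which a given node, on every sequence of scans and with probability at least $2/3$,*

- *outputs "present" if $\beta_K\le\beta^*$, and*
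- *outputs "absent" if $\alpha_K\le\alpha^*$.*

*For all large $K$, its cost across every cut is at least $c_2K\log K$, where $c_2>0$ depends only on the model and on $\alpha^*,\beta^*$.*

The thresholds can be arbitrarily close to $\tau_{01}$ and $\tau_{10}$, and any answer is allowed in between. Hence the bound is not caused by posteriors that lie near a decision boundary. It also rules out essentially every non-trivial estimate of $\beta_K$.

**Corollary 1.** *Under A1 and A2, fix $\Delta<(1-\tau_{10})/2$. An algorithm that estimates $\beta_K$ to within $\Delta$ with probability at least $2/3$ on every sequence of scans has cost $\Omega(K\log K)$ across every cut.*

For $\tau_{10}=10^{-3}$, a fixed bit rate therefore cannot guarantee an error below $0.499$ at all horizons. The constant estimate $1/2$ has error at most $0.5$.

The order $\log K$ is sufficient, even for the whole posterior.

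**Proposition 1.** *Suppose that $\beta_{\rm d}>0$, and let $\varepsilon\in(0,1)$. There is a deterministic algorithm that sends $O(\log(2K/\varepsilon))$ bits per link and time step and gives every node a p.f. $\tilde F_k$ with $e^{-\varepsilon}F_k\le\tilde F_k\le e^{\varepsilon}F_k$ for all $k\le K$.*

**Remark 1.** Theorem 2 is consistent with the asymptotic exactness proved in [1], and it limits how that result can be implemented. Suppose that an implementation uses $L$ iterations per time step, at most $N_{\rm mix}$ mixture terms, and words of $b$ bits. To meet the guarantee of Theorem 2 it needs $LN_{\rm mix}b=\Omega(\log K)$, whatever its weights and its rules for pruning and merging.

**Remark 2.** The hard sequences describe a marginal target whose evidence stays nearly balanced for a long time. We make no claim about typical observations, and the constants are not optimised.

## 5. The probabilistic Bernoulli filter

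We keep $G$, $Q$, $H$ and the set of allowed scans. Let $p_{\rm b},p_{\rm s},p_{\rm d}\in(0,1)$ be the probabilities of birth, survival and detection. The birth density $f$ is a Gaussian mixture, and a surviving target moves according to $\mathrm N(Gx,Q)$. The likelihood is $L_k(\emptyset)=1$ and
$$
L_k(\{x\})=\prod_{i=1}^n\Big(1-p_{\rm d}+c'\sum_{y\in Y_k^{(i)}}e^{-|y-Hx|^2/2}\Big),\qquad c'=\frac{p_{\rm d}}{(2\pi)^{d'/2}\lambda_{\rm fa}}.\tag{2}
$$
We use the following condition.

- **A3** The matrix $Q$ is positive definite, $\ker H\cap\ker HG^t=\{0\}$ for every $t\ge1$, and $(1-p_{\rm d})^n<1-p_{\rm b}$.

**Theorem 3.** *Suppose that A3 holds, and let $\varepsilon\in(0,1)$. There is a deterministic algorithm that sends $O(\log(2/\varepsilon))$ bits per link and time step and gives every node the centralised probabilistic posterior to within $\varepsilon$ in total variation. This holds at all times and for every sequence of scans.*

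The proof follows the established route from filter stability to time-uniform error bounds, using a drift condition as in [17] and a renewal coupling [18].

The contrast with Theorem 2 has a simple cause. In a sum over paths, the paths on which the target dies and is reborn keep a share of the mass, and this makes old errors fade. In a supremum over paths, they have no effect until they become optimal. Until then, arbitrarily small contributions to the evidence accumulate without damping.

**Example 1.** Take the nearly-constant velocity model with position observations and positive definite $Q$. Let the dominant birth term be at rest at the origin, and let $\mathcal Y$ contain the ball of radius $3$. The standard scenario of [1] has $p_{\rm d}=0.8$ and $p_{\rm b}=1/25$, and its parameters give $\beta_{\rm d}=0.2$ and $c=800/\pi$.

With these values, A1–A3 hold for every $n\ge5$ and all $\tau_{01},\tau_{10}\in(0,1)$. The worst-case rate is then $\Theta(\log K)$ for the possibilistic filter and $O(1)$ for the probabilistic one. The case $n=4$ simulated in [1] has $c\beta_{\rm d}^3>1$ and is not covered by A2.

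## 6. Conclusion

Under A1 and A2, the exactness of decentralised possibilistic inference cannot be retained over links of fixed capacity, even approximately and even for the confirmation decision alone. The optimal worst-case rate is $\Theta(\log K)$, whereas under A3 the probabilistic filter needs only a constant rate. The leading constant, the rate for typical observations, and the regime in which a single detection favours presence remain open.

## Appendix A. Theory

Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in bits. Symbols introduced within a subsection are local to it.

### A.1. Results in Section 3

The first lemma says that a short message reveals little about digits at random positions.

**Lemma 1.** *Let $b=(b_{t,i})$ be uniform on $\{\pm1\}^{T\times\{1,\dots,J\}}$, where $T$ is a finite set. Let $\Pi$ be a function of $b$ with at most $2^C$ values. Let $j=(j_t)$ be uniform on $\{1,\dots,J\}^T$ and independent of $b$. Write $b_j=(b_{t,j_t})_t$ and $b_{<j}=(b_{t,i})_{i<j_t}$. Then, for every integer $1\le\ell\le J$,*
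$$
\mathsf H(b_j\mid j,b_{<j},\Pi)\ge|T|(1-\ell/J)-C/\ell .
$$

*Proof.* Extend the notation to any vector $l$ of positive integers by omitting digits with index above $J$. For fixed $l$, put $\Delta(l)=\mathsf I(\Pi;b_l\mid b_{<l})$.

For each fixed $j$, the chain rule gives $\sum_{s=0}^{\ell-1}\Delta(j+s)\le C$, where $s$ is added to every coordinate. Hence $\mathbb E\Delta(j+s)\le C/\ell$ for some $s<\ell$.

Define $l_t=j_t$ if $j_t>s$, and $l_t=j_t+J$ otherwise. Then $l$ has the same law as $j+s$. Moreover, $b_l$ is part of $b_j$, and $b_{<l}$ contains $b_{<j}$. For each fixed $j$, it follows that
$$
\mathsf H(b_j\mid b_{<j},\Pi)\ge\mathsf H(b_l\mid b_{<l},\Pi)=\#\{t:j_t>s\}-\Delta(l).
$$
Averaging over $j$ gives the result. ∎

The second lemma says that the inner product of two independent vectors of high entropy cannot be predicted.

**Lemma 2.** *Let $U,U'\in\{\pm1\}^N$ be conditionally independent given $V$, and suppose that $\mathsf H(U\mid V)$ and $\mathsf H(U'\mid V)$ are at least $0.99N$. Then every function $\hat P$ of $V$ satisfies $\mathbb E(\langle U,U'\rangle-\hat P)^2\ge N/15$.*

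*Proof.* Condition on a value of $V$, and let $A,A'$ be the covariance matrices of $U,U'$. Their traces are at most $N$. By independence, the variance of $\langle U,U'\rangle$ is at least $\operatorname{tr}(AA')$.

Add to $U$ an independent uniform vector in $(-1,1)^N$. The sum has differential entropy $\mathsf H(U)+N$ and covariance $A+I/3$. Gaussian laws maximise entropy for a given covariance, so
$$
\log_2\det(I+3A)\ge2\mathsf H(U)+N\log_2\frac6{\pi e}.
$$
The same holds for $U'$.

In a basis that diagonalises $A$, Hadamard's inequality and the inequality of arithmetic and geometric means give
$$
\det(I+3A)\det(I+3A')\le\prod_t(1+3A_{tt})(1+3A'_{tt})\le\Big(7+\frac9N\operatorname{tr}(AA')\Big)^N .
$$
Take logarithms, average over $V$, and apply Jensen's inequality. This yields
$$
7+\frac9N\,\mathbb E\operatorname{tr}(AA')\ge2^{3.96}\Big(\frac6{\pi e}\Big)^2>7.68,
$$
so that $\mathbb E\operatorname{tr}(AA')\ge N/15$. ∎

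*Proof of Theorem 1.* Let $\varepsilon\le10^{-3}$ be a small absolute constant, fixed in Step 3, with $1/\varepsilon$ an integer. Put $\eta=\varepsilon^3/8$. Let $J$ be the least integer with $8\varepsilon^J\le\sigma$, and put $\delta=\varepsilon^{J+1}$. Then
$$
\eta\sigma<\varepsilon\delta,\qquad J\ge\frac{\log(1/\sigma)}{\log(1/\varepsilon)}.
$$
We take $\sigma_0$ small enough that $J\ge1/\varepsilon$, and $N_0$ large in terms of $\varepsilon$. Let $C$ be the cost of the protocol.

*Step 1: a random input.* For each $t$, draw the following independently and uniformly:

- digits $b_{t,i},b'_{t,i}\in\{\pm1\}$ for $1\le i\le J$;
- a position $j_t\in\{1,\dots,J\}$, and set $j'_t=J+1-j_t$;
- a shift $r_t\in[-1,1]$;
- noises $W_t,W'_t\in[-1/\varepsilon,1/\varepsilon]$.

Define
$$
u_t=\sum_{i=1}^J\varepsilon^ib_{t,i},\qquad h_t=\sum_{i<j_t}\varepsilon^ib_{t,i},\qquad v_t=\varepsilon^{-j_t}(u_t-h_t),\qquad U_t=b_{t,j_t},
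$$
and define $u'_t,h'_t,v'_t,U'_t$ in the same way from $b'$ and $j'$. Then $|u_t|$, $|h_t|$ and $|v_t-U_t|$ are at most $2\varepsilon$, as are their primed versions. Set
$$
a_t=-u_th'_t+\tfrac12h_th'_t+r_t+\delta W_t,\qquad a'_t=-h_tu'_t+\tfrac12h_th'_t-r_t+\delta W'_t .
$$
Since $(u_t-h_t)(u'_t-h'_t)=\delta v_tv'_t$, we have
$$
z_t=\delta(v_tv'_t+W_t+W'_t),\qquad|z_t|\le4\delta/\varepsilon\le\sigma/2 .
$$
The sum $S=\sum_tz_t/\delta$ is centred and has variance at most $16N/\varepsilon^2$.

*Step 2: estimating $S$.* Consider the thresholds $\theta=i\varepsilon\sqrt N$ for integers $|i|\le\varepsilon^{-3}$. For each of them, run the protocol with every $a_t$ replaced by $a_t-\delta\theta/N$. For large $N$, these inputs lie in $[-2,2]$ and have residuals at most $\sigma$. They satisfy the gap condition whenever $|S-\theta|\ge\varepsilon\sqrt N$.

Repeat each run $O(\log(1/\varepsilon))$ times and take the majority. With probability at least $1-\varepsilon$, the answers at all thresholds with $|S-\theta|\ge\varepsilon\sqrt N$ are then correct. Fix the random choices of the protocol so that this remains true with probability at least $1-\varepsilon$ over the input.

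The joint transcript $\Pi$, including the answers, is now a deterministic function of the input. It has at most $2^{C'}$ values, where $C'=O_\varepsilon(C+1)$.

Let $\hat S$ be the largest threshold with a positive answer, or the smallest threshold if there is none. By Chebyshev's inequality, $|S|\le\varepsilon^{-2}\sqrt N$ with probability at least $1-16\varepsilon^2$. Hence $|\hat S-S|\le2\varepsilon\sqrt N$ with probability $1-O(\varepsilon)$.

*Step 3: estimating $P=\langle U,U'\rangle$.* Put
$$
\Phi=(j,\,b_{<j},\,b'_{<j'},\,r),\qquad D=\Big\lfloor\sum_tW_t\Big\rfloor,\qquad D'=\Big\lfloor\sum_tW'_t\Big\rfloor,\qquad V=(\Phi,\Pi,D,D').
$$
Given $\Phi$, Alice's input and $D$ are functions of $(b,W)$, while Bob's input and $D'$ are functions of $(b',W')$. These two collections are independent given $\Phi$. The inputs that produce a given transcript form a product set. Therefore $U$ and $U'$ are independent given $V$.

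The variables $v_tv'_t-U_tU'_t$ are independent, centred and bounded by $6\varepsilon$. Their sum is thus at most $\sqrt{\varepsilon N}$ in absolute value with probability at least $1-36\varepsilon$. Also $\mathbb EP^4\le3N^2$, so $|P|\le\varepsilon^{-1/4}\sqrt N$ with probability at least $1-3\varepsilon$.

Let $\hat P$ be $\hat S-D-D'$ truncated to $[-\varepsilon^{-1/4}\sqrt N,\varepsilon^{-1/4}\sqrt N]$. Outside an event of probability $O(\varepsilon)$, we have $|\hat P-P|\le3\sqrt{\varepsilon N}$. On that event, we use $(P-\hat P)^2\le2P^2+2\varepsilon^{-1/2}N$ and the Cauchy–Schwarz inequality. Altogether,
$$
\mathbb E(P-\hat P)^2=O(\sqrt\varepsilon\,N),
$$
with an absolute implied constant. Fix $\varepsilon$ so that this is less than $N/15$. By Lemma 2, at least one of $\mathsf H(U\mid V)$ and $\mathsf H(U'\mid V)$ is less than $0.99N$.

*Step 4: a short transcript leaves both entropies large.* Suppose that $C'\le\varepsilon^2JN$. Put $\zeta_t=v_tv'_t+W_t$. Given $(b_t,b'_t,j_t,W'_t)$, the remaining variables $r_t$ and $W_t$ make the pair $(a'_t,\zeta_t)$ uniform on a translate of $[-1,1]\times[-1/\varepsilon,1/\varepsilon]$. This translate always contains the fixed rectangle
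$$
\mathcal R=[-1+\varepsilon,\,1-\varepsilon]\times[-1/\varepsilon+4,\,1/\varepsilon-4].
$$
Let $T=\{t:(a'_t,\zeta_t)\in\mathcal R\}$. The event $t\in T$ has probability $(1-\varepsilon)(1-4\varepsilon)\geq1-5\varepsilon$, whatever the value of $(b_t,b'_t,j_t,W'_t)$. On this event, $(a'_t,\zeta_t)$ is uniform on $\mathcal R$ and independent of that value.

Let $Z$ consist of $T$, all variables with index outside $T$, and $(b'_t,W'_t,a'_t,\zeta_t)_{t\in T}$. Given $Z$, three facts hold.

1. The variables $(b_t,j_t)_{t\in T}$ are independent and uniform.
2. The transcript $\Pi$ is a function of $(b_t)_{t\in T}$ alone. Indeed, Bob's input is fixed, and $a_t=\delta(\zeta_t+W'_t)-u_tu'_t-a'_t$.
3. The variable $\Phi$ is a function of the positions $j_t$ and the digits $(b_{t,i})_{i<j_t}$, for $t\in T$. Indeed, $r_t=-h_tu'_t+\frac12h_th'_t+\delta W'_t-a'_t$.

Apply Lemma 1 conditionally on $Z$, with $\ell=\lceil\varepsilon J\rceil\le2\varepsilon J$. Conditioning cannot increase entropy, so
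$$
\mathsf H(U\mid\Phi,\Pi)\ge(1-2\varepsilon)\,\mathbb E|T|-\frac{C'}{\varepsilon J}\ge(1-8\varepsilon)N .
$$
The pair $(D,D')$ has entropy at most $2\log_2(2N/\varepsilon+2)\le\varepsilon N$. Hence $\mathsf H(U\mid V)\ge(1-9\varepsilon)N\ge0.99N$.

The construction is symmetric under exchanging the parties and replacing $r$ by $-r$, so the same bound holds for $U'$. This contradicts Step 3. Therefore $C'>\varepsilon^2JN$, which gives $C=\Omega(N\log(1/\sigma))$. ∎

### A.2. Results in Section 4

A *run* is a sequence of states $(x_k)_{k\in I}$ on a time interval $I$. Its *score* is
$$
\sum_{k\in I}\ln L_k(\{x_k\})-\sum_{k:\ k-1,k\in I}q(x_k-Gx_{k-1}).
$$
The next lemma encodes one residual in a bounded number of time steps. The main point is that successive encodings must not interact through the dynamics.

**Lemma 3.** *Suppose that A1 and A2 hold. Fix two sensors $\mathrm S,\mathrm S'$ and $\varepsilon>0$, and put $p=2d+2$. There is a constant $\chi>0$ and a way of encoding any $(u,a,u',a')\in[-2,2]^4$ in a block of $3p$ time steps, such that the scans of $\mathrm S$ depend only on $(u,a)$, those of $\mathrm S'$ depend only on $(u',a')$, and all other scans are fixed.*

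*For any succession of blocks with residuals $z_1,\dots,z_B$, possibly preceded by empty scans:*

1. *every run on an interval $I$ has score at most $\varepsilon+\chi\sum z_b$, where the sum is over the blocks contained in $I$;*
2. *some run covering exactly the $B$ blocks starts at $0$ and has score at least $\chi\sum_{b=1}^Bz_b$.*

*Proof. A trajectory that returns to the origin.* Choose a unit vector $e$ with $e^\top HQH^\top e>0$. For $\omega\in\mathbb R^p$, set $\lambda_{p+1}=0$ and $\xi_1=0$, and define
$$
\lambda_t=G^\top\lambda_{t+1}+\omega_tH^\top e,\qquad\xi_t=G\xi_{t-1}+Q\lambda_t\ \ (t\ge2),\qquad\pi_t=\omega_te+mH\xi_t .
$$
The conditions $\lambda_1=0$, $\xi_p=0$ and $\sum_te^\top\pi_t=0$ are $2d+1$ homogeneous linear equations in $\omega$. Fix a non-zero solution.

At the last index with $\omega_t\ne0$, we have $\lambda_t=\omega_tH^\top e$. Hence $E=\sum_t\lambda_t^\top Q\lambda_t>0$. Summation by parts gives, for all $x_1,\dots,x_p$,
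$$
\sum_{t=2}^p\lambda_t^\top(x_t-Gx_{t-1})=\sum_{t=1}^p\omega_te^\top Hx_t .\tag{3}
$$
Taking $x=\xi$ shows that $E=\sum_t\omega_te^\top H\xi_t$. Put $\kappa=E+m\sum_t|H\xi_t|^2>0$. Expanding the squares gives $\sum_t|\pi_t|^2\ge m\kappa\ge2\kappa$, so
$$
\nu=\tfrac12\Big(\sum_t|\pi_t|^2-\kappa\Big)\ge\kappa/2 .
$$

For any real $\gamma$, we have $q(v)\ge\gamma\lambda_t^\top v-\frac12\gamma^2\lambda_t^\top Q\lambda_t$, with equality at $v=\gamma Q\lambda_t$. Combining this with (3) and completing the square gives
$$
\sum_{t=1}^p\Big(\gamma\pi_t^\top Hx_t-\frac m2|Hx_t|^2\Big)-\sum_{t=2}^pq(x_t-Gx_{t-1})\le\tfrac12\kappa\gamma^2,\tag{4}
$$
with equality at $x=\gamma\xi$.

*Segments.* Let $\rho>0$ be small and put $s^2=s_0^2-16\nu\rho^2/(3p)$. A *segment* lasts $p$ steps and has two amplitudes with $|\theta|,|\theta'|\le4\rho$. At its step $t$:

- sensor $\mathrm S$ reports the single point $se+\theta\pi_t$;
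- sensor $\mathrm S'$ reports the single point $-se+\theta'\pi_t$;
- $m-2$ further sensors report the single point $0$;
- the remaining sensors report nothing.

For small $\rho$, these points lie in $\mathcal Y$.

The likelihood at such a step is a maximum over the choice of which of the $m$ points are detections. If all are detections, its logarithm is
$$
s_0^2-\tfrac12\sum_i|y_i-Hx|^2\le s_0^2-\tfrac14|2se+(\theta-\theta')\pi_t|^2=O(\rho).
$$
Any other choice gives at most $\ln(c^{m-1}\beta_{\rm d}^{\,n-m+1})$, which is a negative constant by A2. In particular, $\ln L_k\le O(\rho)$ at every step, uniformly in the state.

Suppose that all points are detections throughout a segment. By (4) with $\gamma=\theta+\theta'$, and because $\sum_te^\top\pi_t=0$, the largest score on the segment is
$$
\Psi(\theta,\theta')=p(s_0^2-s^2)+\kappa\theta\theta'-\nu(\theta^2+\theta'^2).
$$
It is attained at $(\theta+\theta')\xi$, which starts and ends at $0$.

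Any other choice of detections gives a score of at most a negative constant plus $O(\rho)$. Since $\Psi=O(\rho^2)$, this is less than $\Psi$ for small $\rho$. Thus $\Psi$ is the largest score of any run on the segment.

*Blocks.* Define $\varphi,\varphi'\ge0$ by
$$
\varphi^2=8-u^2-\kappa a/\nu,\qquad\varphi'^2=8-u'^2-\kappa a'/\nu .
$$
Both right-hand sides lie in $[0,12]$, since $\kappa/\nu\le2$. A block consists of three segments with amplitudes $(\rho u,\rho u')$, $(\rho\varphi,0)$ and $(0,\rho\varphi')$. Their values of $\Psi$ add up to
$$
3p(s_0^2-s^2)-16\nu\rho^2+\kappa\rho^2(uu'+a+a')=\kappa\rho^2z .
$$
Put $\chi=\kappa\rho^2$. Concatenating the optimal runs proves the second claim, because the transitions between segments go from $0$ to $0$.

For the first claim, discard the non-negative transition costs between segments. Each block contained in $I$ then contributes at most $\chi z_b$, and the initial empty scans contribute negatively. Fewer than $6p$ steps of $I$ belong to incomplete blocks, and each contributes at most $O(\rho)$. Choose $\rho$ so that their total is at most $\varepsilon$. ∎

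*Proof of Theorem 2.* Choose $\varepsilon>0$ with $e^{2\varepsilon}\tau_{01}\le\alpha^*$ and $e^{3\varepsilon}\tau_{10}\le\beta^*$. Put $w=-\ln(\tau_{01}\tau_{10})$, so that $w>2\varepsilon$. Apply Lemma 3 with $\mathrm S$ and $\mathrm S'$ on opposite sides of the cut, and set
$$
B=\Big\lfloor\frac K{3p}\Big\rfloor,\qquad\sigma=\frac\varepsilon{10\chi\sqrt B},\qquad N=\Big\lfloor B\Big(\frac{\varepsilon\eta}{10(w+\varepsilon)}\Big)^2\Big\rfloor .
$$

Take an input that satisfies the two conditions of Theorem 1. Using shared randomness, Alice and Bob draw indices $t_1,\dots,t_B$ independently and uniformly from $\{1,\dots,N\}$. They encode coordinate $t_b$ in block $b$, after $K-3pB$ initial time steps with empty scans. Each party simulates one side of the cut.

Put $S_b=\chi(z_{t_1}+\dots+z_{t_b})$ and $\mu=\chi\sum_tz_t/N$. The gap condition gives
$$
B|\mu|\ge B\chi\eta\sigma/\sqrt N\ge w+\varepsilon .
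$$
By Kolmogorov's inequality, $\max_b|S_b-b\mu|\le\varepsilon/2$ except with probability at most $4B\chi^2\sigma^2/\varepsilon^2=0.04$. Assume that this event holds.

We split each path in (1) into its maximal runs of presence. A run contributes at most $\tau_{01}e^{\rm score}$ to the weight, with a further factor $\tau_{10}$ if it ends before time $K$.

*Case $\mu<0$.* Every sum of consecutive increments of $(S_b)$ is at most $\varepsilon$. By Lemma 3, every run contributes at most $\tau_{01}e^{2\varepsilon}<1$. The path that is always absent has weight $1$, so it is optimal. Hence $\alpha_K\le\tau_{01}e^{2\varepsilon}\le\alpha^*$.

*Case $\mu>0$.* Every sum of consecutive increments is at least $-\varepsilon$, and $S_B\ge w$. By Lemma 3 and $f_{\rm b}(0)=1$, some path that is present at time $K$ has weight at least $\tau_{01}e^{S_B}$.

Now consider a path that is absent at time $K$ and has $r\ge1$ runs. The blocks not contained in a run form at most $r+1$ intervals. The increments of the blocks contained in runs therefore sum to at most $S_B+(r+1)\varepsilon$. The logarithm of the weight is at most
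$$
S_B+(r+1)\varepsilon+r\varepsilon-rw\le S_B-w+3\varepsilon .
$$
The same bound holds for $r=0$, since $S_B\ge w$. Hence $\beta_K\le\beta_K/\alpha_K\le\tau_{10}e^{3\varepsilon}\le\beta^*$.

The output of the algorithm thus gives the sign of $\sum_tz_t$ with probability at least $0.96\cdot2/3>3/5$. Since $N=\Theta(K)$ and $\log(1/\sigma)=\frac12\log K+O(1)$, Theorem 1 gives the stated cost. ∎

*Proof of Corollary 1.* Choose $\beta^*\in(\tau_{10},1)$ with $1-\beta^*>2\Delta$, and any $\alpha^*\in(\tau_{01},1)$. If $\alpha_K\le\alpha^*$, then $\beta_K=1$. Comparing the estimate with $(1+\beta^*)/2$ therefore solves the problem of Theorem 2. ∎

*Proof of Proposition 1.* The function $r\mapsto\max\{\ln\beta_{\rm d},\ \ln c-r^2/2\}$ is Lipschitz on $[0,\infty)$. Let $\Lambda\geq1$ be a Lipschitz constant. Moving every observation by at most $\Delta$ changes the logarithm of each positive path weight by at most $nK\Lambda\Delta$. It therefore changes the normalised posterior by a factor of at most $e^{2nK\Lambda\Delta}$.

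Each node quantises its observations to precision $\Delta=\varepsilon/(2nK\Lambda)$. At each time step, the quantised scans are forwarded to all nodes along a spanning tree. Every node then evaluates (1) on these scans. ∎

### A.3. Results in Section 5

Let $\mathbb P_K$ be the posterior law of the path $(X_0,\dots,X_K)$ given the scans up to time $K$. It is a Markov chain in both directions of time. All constants below are independent of $K$ and of the scans.

**Lemma 4.** *Under A3, there are constants $c_0>0$, $C_0<\infty$ and $\varrho<1$ such that:*

1. *$\mathbb P_K(X_k=\emptyset\mid X_{k+1}=\emptyset)\ge c_0$ for all $k<K$;*
2. *the probability of presence at all the times $k-r+1,\dots,k$ is at most $C_0\varrho^r$, both under $\mathbb P_k$ and under $\mathbb P_K(\cdot\mid X_{k+1}=\emptyset)$ for $K>k$.*

*Proof.* Let $\bar L\ge1$ be an upper bound for (2), and put $q_0=\min\{1-p_{\rm b},1-p_{\rm s}\}$. Let $Z_k$ be the normalising constant of $\mathbb P_k$. Then $Z_k\le\bar LZ_{k-1}$, and the paths that are absent at time $k$ have mass at least $q_0Z_{k-1}$. Hence $\mathbb P_k(X_k=\emptyset)\ge q_0/\bar L$.

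Given $X_{k+1}=\emptyset$, the law of the past is $\mathbb P_k$ reweighted by a factor in $[q_0,1]$. This proves the first claim with $c_0=q_0^2/\bar L$. It also reduces the second claim to the case of $\mathbb P_k$.

By Bayes' theorem,
$$
\mathbb P_K(X_k=\emptyset\mid X_{k+1}=\{x\})\ge\frac{(q_0/\bar L)\,p_{\rm b}f(x)}{\sup f+|2\pi Q|^{-1/2}},\tag{5}
$$
and the right-hand side is bounded away from zero on compact sets.

Choose $b$ with $(1-p_{\rm d})^n<b<1-p_{\rm b}$. Since the scans are bounded, there is an $R_0$ such that $L_k(\{x\})\le b$ whenever $|Hx|>R_0$. Choose a window length $\ell$ with $\bar Lb^{\ell-1}\le(1-p_{\rm b})^\ell/4$, and put
$$
\psi=\frac{(1-p_{\rm b})^\ell}{4\bar L^\ell}.
$$
Choose $R_1$ such that, under the prior, the probability that one of $\ell-1$ process noises exceeds $R_1$ in norm is at most $\psi$.

Consider a window of $\ell$ steps throughout which the target is present and the noises are at most $R_1$. Suppose that $|Hx|\le R_0$ at two of its times. By the kernel condition in A3, the state at the earlier of these times lies in a fixed compact set $\mathcal C$.

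Consequently, from any preceding state, the continuations that are present throughout a window and avoid $\mathcal C$ have unnormalised mass at most
$$
\bar Lb^{\ell-1}+\bar L^\ell\psi\le\tfrac12(1-p_{\rm b})^\ell .
$$
All continuations together have mass at most $\bar L^\ell$.

Now divide the last $N\ell\le k$ steps into $N$ windows. Let $\mathcal A$ be the event of presence throughout these steps, and let $\nu$ be the number of windows in which the path meets $\mathcal C$. The paths that are absent during these steps show that $Z_k\ge q_0(1-p_{\rm b})^{N\ell}Z_{k-N\ell}$. Multiplying the bounds for successive windows gives
$$
\mathbb E_k\big[\psi^\nu\mathbf 1_{\mathcal A}\big]\le q_0^{-1}\big(\tfrac12+\tfrac14\big)^N .
$$
Hence $\mathbb P_k(\mathcal A,\ \nu\le\gamma N)\le q_0^{-1}(\tfrac34\psi^{-\gamma})^N$. This decays exponentially for a small fixed $\gamma>0$.

Finally, read the path backwards. By (5), each visit to $\mathcal C$ is followed by absence with probability at least some $c_{\mathcal C}>0$. Therefore $\mathbb P_k(\mathcal A,\ \nu>\gamma N)\le(1-c_{\mathcal C})^{\gamma N-1}$. Taking $N=\lfloor r/\ell\rfloor$ proves the second claim for $r\le k$. For $r>k$ the event is empty, because $X_0=\emptyset$. ∎

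**Lemma 5.** *Under A3, let $X$ and $X'$ be independent paths with law $\mathbb P_K$, and let $T$ be the last time at which both are absent. Then $\mathbb E(K-T)$ is bounded by a constant.*

*Proof.* Suppose that a path is absent at time $k$, and let $k'\le k$. If its last absence at or before $k'$ occurs at least $r\geq1$ steps before $k'$, then a run of presence ends at some time $i\in[k',k-1]$ and has length at least $r+i-k'$. Summing the bound of Lemma 4 over $i$ shows that this has conditional probability at most $C_1\varrho^r$. The same bound holds for an unconditioned path, by summing over $i\in[k',K]$.

Put $k_0=K$. Let $k_{i+1}$ be the last absence at or before $k_i$, of $X$ when $i$ is even and of $X'$ when $i$ is odd. At each stage, reveal the relevant path backwards only as far as $k_{i+1}$. By the Markov property, the gap $k_i-k_{i+1}$ has tail at most $C_1\varrho^r$, given everything revealed earlier.

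Stop at the first $i\ge1$ with $k_{i+1}=k_i$. Both paths are absent at that time, so $T\ge k_i$.

Choose $r_0$ with $C_1\varrho^{r_0}\le1/2$. For $i\ge1$, the gap $k_i-k_{i+1}$ is less than $r_0$ with conditional probability at least $1/2$. In that case, the path that is absent at $k_i$ remains absent back to $k_{i+1}$ with probability at least $c_0^{r_0}$, and then $k_{i+2}=k_{i+1}$.

The number of stages therefore has a geometric tail. Each gap has bounded conditional mean, so the sum of the gaps has bounded mean. ∎

*Proof of Theorem 3.* Each node quantises its observations to points of $\mathcal Y$ within distance $\Delta$. The quantised scans are forwarded as in Proposition 1, using $O(\log(2/\Delta))$ bits per link and time step. Every node runs the centralised filter on these scans.

Move the observations linearly from their true to their quantised values. All intermediate scans are allowed, since $\mathcal Y$ is convex. Let $\phi_k$ be the derivative of $\ln L_k$ along this interpolation. Each factor in (2) is at least $1-p_{\rm d}$ and has bounded gradient in the observations, so $|\phi_k|\le C_2\Delta$ for a constant $C_2$.

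For a measurable function $h$ with values in $[0,1]$, the derivative of the posterior mean of $h(X_K)$ is
$$
\sum_{k=1}^K\operatorname{Cov}\big(\phi_k(X_k),h(X_K)\big)=\frac12\sum_{k=1}^K\mathbb E\Big[\big(\phi_k(X_k)-\phi_k(X'_k)\big)\big(h(X_K)-h(X'_K)\big)\Big],
$$
where $X$ and $X'$ are as in Lemma 5.

Exchanging the two paths up to time $T$ preserves their joint law, because both are absent at $T$. It also preserves $T$, $X_K$ and $X'_K$. On the event $T\ge k$, it reverses the sign of the first factor, so this event contributes zero to the $k$-th term.

The derivative is therefore at most
$$
C_2\Delta\sum_{k=1}^K\mathbb P(T<k)=C_2\Delta\,\mathbb E(K-T)
$$
in absolute value. By Lemma 5, this is $O(\Delta)$ uniformly in $K$, in $h$ and along the interpolation. Taking $\Delta$ to be a small constant multiple of $\varepsilon$ completes the proof. ∎
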